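# Consistent matchings from pure noise: every realizable pattern occurs in permutation synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Permutation synchronization treats agreement among pairwise matchings as evidence that they are correct. We ask how much agreement arises when there is nothing to match. Take $m$ independent sets of $n$ uniform points in a cube of any dimension $d\ge2$, and match each pair by least squares. We prove that every finite pattern of matches that is geometrically possible occurs a linear number of times, with probability tending to one. In particular, a positive fraction of the points lie on perfectly consistent tracks through all $m$ sets, and for $m\ge3$ the eigenvalues of the objective matrix fill the whole interval $[2-m,m]$. The same holds for noisy views of a single scene, at any fixed noise level relative to the spacing of the points. There it yields perfectly consistent tracks on which every match is wrong.

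## 1 Introduction

To match $m$ sets $X_1,\dots,X_m$ of $n$ objects each, one usually begins by computing a bijection $\tau_{ji}\colon X_i\to X_j$ for every pair. Pachauri, Kondor and Singh [1] proposed to reconcile these bijections using the $n$ leading eigenvectors of the block matrix $\mathcal T$ that they form. Their analysis, like the probabilistic guarantees in later work [2, 3, 4], assumes that different pairs are corrupted independently. Under that assumption wrong matches rarely agree with each other.

In practice, and in the experiments of [1], each $\tau_{ji}$ solves an assignment problem on features of $X_i$ and $X_j$, so the errors are dependent. If the features are real numbers, the least squares matchings are given by sorting, and they are consistent whatever the data. In this paper we ask what remains of this in higher dimensions: *which exact patterns of agreement and disagreement do optimal matchings produce by themselves?*

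The answer is a dichotomy. A finite pattern either cannot be produced by any point sets, or occurs at a positive fraction of the points. The plane is the delicate case. There a typical point is matched about $\sqrt{\log n}$ spacings away, past about $\log n$ closer candidates, and yet a positive fraction of the points return exactly to their start around every cycle of sets.

Earlier work on geometric matchings addresses different quantities. Recovery thresholds for planted matchings are studied in [5, 6]. Yin and Ling [7] show that aligning pure noise to a template by orthogonal transformations reproduces structure of the template. Abdelgalil and Georgiou [8] study the failure of Gaussian transport maps to compose. For random planar matchings, the expected cost was studied in [9, 10, 11] and has been determined up to $o(1)$ by Xu [12]. Goldman, Huesmann and Otto [13] locate the matches between a sample and Lebesgue measure on the torus to within $O(1)$ spacings. For two samples, Clozeau and Mattesini [14] approximate the plan with mean square error $O(\sqrt{\log n\log\log n})$ in the same units. These are estimates of costs and distances, whereas synchronization depends on exact coincidences. We know of no earlier result showing that even a positive fraction of triangles close.

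Our counting argument is in the spirit of Kesten's pattern theorem for self-avoiding walks [15]. The difficulty is that an optimal matching reacts globally to a local change. As a preliminary step we need a distance estimate for three sets. Its proof borrows the linearization of [10, 11], transport along the heat flow [16], and a stability argument of Ambrosio reported in [17].

## 2 Synchronizing optimal matchings

Fix $d\ge2$ and let $\Lambda=[0,L]^d$ with $L^d=n$, so that the spacing of $n$ points is of order one. We write $B(a,r)$ for a closed ball, and "w.h.p." for "with probability tending to one as $n\to\infty$". We consider two models for the sets $X_i=\{x^i_1,\dots,x^i_n\}$.

- **Pure noise.** All $mn$ points are independent and uniform in $\Lambda$.
- **Noisy views.** Objects $z_1,\dots,z_n$ are independent and uniform in $\Lambda$. The point $x^i_p$ is $z_p+\eta\xi^i_p$, folded back into $\Lambda$ by reflection in its faces. The $\xi^i_p$ are independent standard Gaussian vectors and $\eta>0$ is fixed.

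In both models each $X_i$ on its own is a uniform sample. Let $\tau_{ji}\colon X_i\to X_j$ be the almost surely unique bijection minimizing
$$\operatorname{cost}(\tau)=\sum_{x\in X_i}|x-\tau x|^2 .$$
The *edges* $(x,\tau_{ji}x)$ form an $(m-1)$-regular graph on the $mn$ points. The objective matrix $\mathcal T$ is its adjacency matrix plus the identity, so the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\mathcal T$ lie in $[2-m,m]$.

The synchronization problem of [1] is to label each $X_i$ bijectively by $1,\dots,n$ so as to maximize the fraction of edges whose ends have the same label. Call the maximum $\alpha$. The relaxed solution of [1] is $\mathcal P=m\sum_{\ell\le n}v_\ell v_\ell^\top$, where $v_1,\dots,v_n$ are orthonormal leading eigenvectors of $\mathcal T$.

### 2.1 Tracks and eigenvectors

A *perfect track* is a tuple $(c_1,\dots,c_m)$, $c_i\in X_i$, with $\tau_{ji}c_i=c_j$ for all $i,j$. Both the exact and the relaxed problem accept such tracks.

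**Proposition 1.** *Every optimal labeling is constant on every perfect track. The rows of $\mathcal P$ indexed by a perfect track equal those of $\mathcal T$.*

**Proof.** Let $y_i\in X_i$ carry the label of $c_1$, and exchange the labels of $y_i$ and $c_i$ for each $i$. Between $X_i$ and $X_j$, the only agreeing edge that can be lost is $y_iy_j$. It is lost only if $c_i$ and $c_j$ had different labels, in which case $c_ic_j$ is gained. If $c_1$ and $c_j$ had different labels, the pair $(1,j)$ gains an edge and loses none. This proves the first claim.

A perfect track is an all-ones diagonal block of $\mathcal T$, with eigenvalues $m$ and $0$. The multiplicity of $m$ in $\mathcal T$ is the number of connected components, which is at most $n$. Also $\lambda_n\ge1$, by interlacing with an $n\times n$ identity block. So the leading eigenspace contains the indicator of the track and is orthogonal to the kernel of its block. ■

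### 2.2 Realizable patterns

A *pattern* consists of $k$-element sets $P_1,\dots,P_m$ and bijections $\pi_{ji}\colon P_i\to P_j$ for $i\neq j$, with $\pi_{ij}=\pi_{ji}^{-1}$. It is *realizable* if the $P_i$ can be placed in $\mathbb R^d$ so that each $\pi_{ji}$ is the unique optimal matching. Optimality is unaffected by translating the sets separately or scaling them together.

For $k=1$ we get the perfect track. For another example, let $k=2$ and let every $\pi_{ji}$ be the transposition. A realization requires the $m$ difference vectors of the pairs $P_i$ to have pairwise negative inner products, so this pattern is realizable exactly when $m\le d+1$.

An *occurrence* of a pattern is a family of injections $\iota_i\colon P_i\to X_i$ with $\tau_{ji}\iota_i=\iota_j\pi_{ji}$. Its points form a union of components of the graph. For noisy views, an occurrence is *false* if its $mk$ points come from $mk$ different objects. For pure noise, every occurrence counts as false.

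**Theorem 1.** *Fix $d\ge2$, $m\ge2$, a pattern, and either model. If the pattern is not realizable, then almost surely it does not occur. If it is realizable, there is a constant $c>0$ such that w.h.p. it has at least $cn$ disjoint false occurrences.*

The first statement holds because a restriction of a unique optimal matching is again uniquely optimal. The next section proves the second.

## 3 Analysis of the random matchings

We first find many $m$-tuples of locations that correspond to each other up to bounded error. If equally large clusters are added at such locations, all but a bounded number of the new points are matched among themselves. We then shape the clusters so that the exceptions cannot affect a prescribed core, and count how often such clusters are present.

### 3.1 Going around a triangle

In this subsection $C$ depends only on $d$, and $\|f\|_q^q=\frac1n\int_\Lambda|f|^q$. Let $g_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$. Let $G_t(x,y)$ be the sum of $g_t(x-y')$ over the images $y'$ of $y$ under the group generated by reflections in the faces of $\Lambda$. This is the Neumann heat kernel, and its cosine expansion gives
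$$|G_t(x,y)-1/n|\le\frac{2^d}{n}\sum_{j\in\mathbb N_0^d\setminus\{0\}}e^{-\pi^2|j|^2t/L^2}\le Ct^{-d/2}. \tag{1}$$
For an $n$-point set $X\subset\Lambda$, define
$$\rho_t=\sum_{y\in X}G_t(\cdot,y),\qquad \mathcal E(X)=1+\int_1^\infty t^{7/4}\,\|\rho_t-1\|_6^6\,dt .$$

**Lemma 1.** *For a uniform sample, $\mathcal E(X)\le C$ w.h.p.*

**Proof.** Let $t\ge1$. By (1), $\rho_t(x)-1$ is a sum of independent centered terms bounded by $C/t$, with total variance $G_{2t}(x,x)-1/n\le C/t$. By Bernstein's inequality its $q$th absolute moment is at most $C_qt^{-q/2}$. Hence $Q_t=\|\rho_t-1\|_6^6$ has mean at most $Ct^{-3}$, and $\mathbb E\mathcal E\le C$.

Deleting a point $y$ changes $Q_t$ by at most $\frac6n\int_\Lambda G_t(x,y)(1+\rho_t(x))^5dx$. Conditioning on $y$ shows that this has mean square at most $C/n^2$. So $\operatorname{Var}Q_t\le C/n$ by the Efron–Stein inequality. Dominated convergence in $t$ now gives $\mathbb E|\mathcal E-\mathbb E\mathcal E|\to0$. ■

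**Proposition 2.** *For any three $n$-point sets in $\Lambda$, with $\mathcal E=\mathcal E(X_1)+\mathcal E(X_2)+\mathcal E(X_3)$,*
$$\frac1n\sum_{x\in X_1}|\tau_{32}\tau_{21}x-\tau_{31}x|^2\le C\mathcal E .$$

**Proof.** *Step 1: a truncated potential for each set.* Let $[u]_\delta$ denote $u$ clipped to $[-\delta,\delta]$. For $t\ge2$ put
$$h_t=g_{t/2}*[\rho_{t/2}-1]_{t^{-1/4}},\qquad \beta_t=1+t^{1/2}\|\rho_{t/2}-1\|_6 .$$
The clipping gives
$$\|\nabla^2h_t\|_\infty\le Ct^{-5/4}. \tag{2}$$
Young's inequality gives $\|\rho_s-1\|_6\le t^{-1/2}\beta_t$ and $\|\rho_s\|_6\le\beta_t$ for $s\ge t/2$. Together with $|u-[u]_\delta|\le u^2/\delta$, it also gives
$$\|\nabla\rho_t\|_6+\|\nabla h_t\|_6\le Ct^{-1}\beta_t,\qquad \|\nabla h_t-\nabla\rho_t\|_3\le Ct^{-5/4}\beta_t^2 .$$
Since $|\nabla g_t|^2/g_t\le Ct^{-1}g_{2t}$, Cauchy–Schwarz yields $|\nabla\rho_t|^2/\rho_t\le Ct^{-1}\rho_{2t}$. Treating $\rho_t\ge\frac12$ and $\rho_t<\frac12$ separately,
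$$\rho_t|\nabla\rho_t-\nabla\log\rho_t|^2\le2(\rho_t-1)^2|\nabla\rho_t|^2+Ct^{-1}(\rho_t-1)^4\rho_{2t}.$$
Write $\|f\|_{\rho_t}^2=\frac1n\int_\Lambda|f|^2\rho_t$. Hölder's inequality in space, followed by Cauchy–Schwarz in $t$, now gives
$$\int_2^\infty\!\Big(t^{-1/4}\|\nabla h_t\|_{\rho_t}+\|\nabla h_t-\nabla\log\rho_t\|_{\rho_t}\Big)dt\le C\int_2^\infty t^{-5/4}\beta_t^3\,dt\le C\mathcal E^{1/2}. \tag{3}$$

*Step 2: a coupling of the three sets.* For fixed $n$, the spatial derivatives of $\log\rho_t$ and $h_t$ decay exponentially in $t$. The differential equations below can therefore be solved from data at $t=\infty$.

Let $z$ be uniform in $\Lambda$. For each set, with the same $z$, solve $\dot x_t=-\nabla\log\rho_t(x_t)$, $x_\infty=z$. This field is tangent to the faces of $\Lambda$, and its continuity equation is solved by $\rho_t$. So $x_t$ has density $\rho_t/n$.

Let $t_0\ge2$ be a large constant. Given $x_{t_0}$, choose a point $y$ of the set with probability $G_{t_0}(x_{t_0},y)/\rho_{t_0}(x_{t_0})$. This defines points $S_i$, uniform on $X_i$, each at mean square distance at most $2dt_0$ from its $x_{t_0}$. Let $\|\cdot\|$ be the $L^2$ norm over this auxiliary randomness.

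*Step 3: a convex potential for each pair.* Let $h_t,x_t$ belong to $X_i$, and $h'_t,y_t$ to $X_j$. For $w\in\mathbb R^d$, solve
$$\dot u_t=\nabla h'_t(v_t),\qquad \dot v_t=\nabla h_t(u_t),\qquad u_\infty=v_\infty=w .$$
By (2) and Grönwall's inequality, the Jacobians $U,V$ of $u_t,v_t$ in $w$ are within $Ct^{-1/4}$ of $I$. Moreover,
$$\tfrac{d}{dt}(U^\top V)=V^\top(\nabla^2h'_t)V+U^\top(\nabla^2h_t)U$$
is symmetric. Hence $U^\top V$ is symmetric, and so is $VU^{-1}$.

For $t\ge t_0$, the map $u_t$ is thus a diffeomorphism of $\mathbb R^d$, and $\Phi_t=v_t\circ u_t^{-1}$ has a symmetric Jacobian with $|\nabla\Phi_t-I|\le Ct^{-1/4}\le\frac12$. In particular, $\Phi_{ji}:=\Phi_{t_0}$ equals $\nabla\psi$ for a function $\psi$ with $\frac12I\preceq\nabla^2\psi\preceq\frac32I$.

*Step 4: the potential follows the coupling.* Differentiating $\Phi_t(u_t)=v_t$ gives
$$\partial_t\Phi_t(x)=\nabla h_t(x)-\nabla\Phi_t(x)\,\nabla h'_t(\Phi_t(x)).$$
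Put $e_t=y_t-\Phi_t(x_t)$, $F_t=\nabla\Phi_t(x_t)$, $f_t=\dot x_t+\nabla h_t(x_t)$ and $f'_t=\dot y_t+\nabla h'_t(y_t)$. Then $e_\infty=0$ and
$$\dot e_t=(F_t-I)\big(\nabla h_t(x_t)+\nabla h'_t(y_t)\big)+F_t\big(\nabla h'_t(y_t-e_t)-\nabla h'_t(y_t)\big)+f'_t-F_tf_t .$$
By (2), the second term is at most $Ct^{-5/4}|e_t|$. The norms of the other terms have time integrals bounded by (3). Grönwall's inequality gives $\|e_{t_0}\|\le C\mathcal E^{1/2}$, and hence
$$\|S_j-\Phi_{ji}S_i\|\le C\mathcal E^{1/2}. \tag{4}$$

*Step 5: the optimal matching follows the potential.* The quantity $\psi(x)+\psi^*(y)-x\cdot y$ lies between $\frac13|y-\Phi_{ji}x|^2$ and $|y-\Phi_{ji}x|^2$. By Birkhoff's theorem, $\tau_{ji}$ minimizes its mean over all couplings of the uniform measures on $X_i$ and $X_j$. Comparison with $(S_i,S_j)$ gives
$$\|\tau_{ji}S-\Phi_{ji}S\|\le C\mathcal E^{1/2}\quad\text{for every $S$ uniform on }X_i. \tag{5}$$
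By (4) and (5), $\|\tau_{ji}S_i-S_j\|\le C\mathcal E^{1/2}$. Since $\Phi_{32}$ is $\frac32$-Lipschitz, consecutive terms of
$$\tau_{32}\tau_{21}S_1,\quad \Phi_{32}\tau_{21}S_1,\quad \Phi_{32}S_2,\quad S_3,\quad \tau_{31}S_1$$
differ by at most $C\mathcal E^{1/2}$ in norm. ■

### 3.2 Added clusters stay together

Let $\tau\colon X\to Y$ be an optimal matching between finite subsets of $\Lambda$. By Kantorovich duality [18], there are convex functions on $\mathbb R^d$ with
$$\varphi(x)=\max_{y\in\Lambda}\,(x\cdot y-\chi(y)),\qquad \chi(y)=\max_{x\in\Lambda}\,(x\cdot y-\varphi(x)),$$
such that the *slack* $D(x,y)=\varphi(x)+\chi(y)-x\cdot y$ vanishes on the edges of $\tau$. The slack is nonnegative whenever $x$ or $y$ lies in $\Lambda$. If two lists of edges have the same endpoints on each side, counted with multiplicity, their costs differ by twice the difference of their total slacks.

Call $\varphi$ *$(r,s)$-flat at $a$* if subtracting some affine function leaves it with values in $[0,s]$ on $B(a,r)$. We have
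$$\operatorname{vol}\{a\in\Lambda:\varphi\text{ is not $(r,s)$-flat at }a\}\le d^2r^2n/s, \tag{6}$$
and likewise for $\chi$. To see this, put $b=r\sqrt d$, so that $B(a,r)$ lies in the convex hull of the points $a\pm be_l$. On this ball, $\varphi$ exceeds a supporting plane at $a$ by at most
$$\sum_{l=1}^d\big(\varphi(a+be_l)+\varphi(a-be_l)-2\varphi(a)\big).$$
The partial derivatives of $\varphi$ lie in $[0,L]$. So the integral of the $l$th term along a segment crossing $\Lambda$ in direction $e_l$ telescopes to at most $b^2L$. Markov's inequality gives (6).

**Lemma 2.** *For $r\ge2$ and $s\ge1$, put $s'=2s(1+r)+r^2$ and $r'=2s'+2s+r$. Suppose that $B(a,1),B(a',1)\subset\Lambda$, that $\varphi$ and $\chi$ are $(r,s)$-flat at $a$ and $a'$ respectively, and that $\tau$ has an edge $(x_0,y_0)$ with $|x_0-a|,|y_0-a'|\le r/2$. Add equally large finite sets $A\subset B(a,1)$ to $X$ and $A'\subset B(a',1)$ to $Y$. Then:*

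1. *$\tau$, extended by any bijection $A\to A'$, costs at most $2s'|A|$ more than the new optimum.*
2. *Every new optimal matching sends at most $2|Y\cap B(a',r')|$ points of $A$ into $Y$.*

The point of the second bound is that it does not depend on the size of the clusters.

**Proof.** Let $w$ be the slope of the affine approximation of $\varphi$. For $x\in B(a,r/2)$, $y\in\Lambda$ and any unit vector $e$,
$$D(x,y)\ge\varphi(x)-\varphi(x+e)+e\cdot y\ge e\cdot(y-w)-s .$$
Therefore
$$|y-w|\le D(x,y)+s. \tag{7}$$
In particular $|y_0-w|\le s$. Symmetrically, $x_0$ is within $s$ of the slope for $\chi$. For $x\in A$ and $y\in A'$, it follows that
$$\begin{aligned}D(x,y)={}&[\varphi(x)-\varphi(x_0)-y_0\cdot(x-x_0)]+[\chi(y)-\chi(y_0)-x_0\cdot(y-y_0)]\\&-(x-x_0)\cdot(y-y_0)\ \le\ s'.\end{aligned}$$
Every matching has nonnegative total slack, so this proves the first claim.

Suppose a new optimal matching sends $j$ points of $A$ into $Y$. Compare it with the matching that keeps its edges from $A$ to $A'$, pairs the $j$ remaining points of $A$ with those of $A'$, and uses $\tau$ on $X$. The comparison shows that the $j$ edges from $A$ to $Y$ have total slack at most $js'$. At least $j/2$ of them have slack at most $2s'$. By (7) and $|w-a'|\le s+r/2$, these end in $B(a',r')$. ■

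Put $R=7\sqrt d$. Given $X_1,\dots,X_m$ and parameters $\epsilon,r,M$, call a tuple of sites $(a_1,\dots,a_m)$ *admissible* if the following hold.

- **(a)** For each $i$, $B(a_i,1)\subset\Lambda$ and $B(a_i,R\epsilon)$ contains no point of $X_i$. For noisy views we also require $|a_i-a_1|\le r$.
- **(b)** For $i<j$, whenever equally large finite sets $A\subset B(a_i,1)$ and $A'\subset B(a_j,1)$ are added to $X_i$ and $X_j$, the two conclusions of Lemma 2 hold with the bounds $M|A|$ and $M$ respectively.

Let $W\subset\Lambda^m$ be the set of admissible tuples.

**Lemma 3.** *There are $\epsilon\in(0,1/R]$, $r$, an integer $M$ and $c_1>0$, depending only on $d,m$ and the model, with the following property. If each set has $n'$ points in $\Lambda$, where $n'-n\ge0$ is fixed, then $\operatorname{vol}W\ge c_1n$ w.h.p.*

**Proof.** Let $\nu_i(t)=\frac1{n'}\sum_{x\in X_i}|X_i\cap B(x,t)|$. The following statements hold w.h.p.

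- For any fixed $t\ge1$, $\nu_i(t)\le Ct^d$. Indeed, its mean obeys such a bound, and its variance is $O(1/n)$ by Efron–Stein.
- Only $o(n)$ points lie within distance $2$ of $\partial\Lambda$.
- The mean of $|\tau_{ji}\tau_{i1}x-\tau_{j1}x|^2$ over $X_1$ is at most $C$. This follows from Lemma 1 and Proposition 2, after rescaling by a factor tending to one.
- For noisy views, the mean of $|\tau_{i1}x-x|^2$ is at most $3d\eta^2$, by comparison with the true correspondence.

Fix sets with these properties. Only $t=2$ and $t=r'+1$ will be needed. Draw $x$ uniformly from $X_1$, put $x_i=\tau_{i1}x$, and draw the $a_i$ independently and uniformly from $B(x_i,1)$. Each $x_i$ is uniform on $X_i$, so
$$\mathbb E\,|X_i\cap B(a_i,t)|\le\min(1,t^d)\,\nu_i(t+1). \tag{8}$$
Choose $M_0,\epsilon,r,s,M$ in this order so that, for large $n$, each of the following requirements, imposed for all indices, removes probability at most $1/10$.

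1. $B(a_i,1)\subset\Lambda$ and $|X_i\cap B(a_i,1)|\le M_0$. Use the boundary estimate and (8).
2. $X_i\cap B(a_i,R\epsilon)=\emptyset$. Use (8).
3. $|\tau_{ji}x_i-a_j|\le r/2$, where $r\ge2$, and for noisy views $|a_i-a_1|\le r$. Use Markov's inequality.
4. For $i<j$, the potentials of $\tau_{ji}$ are $(r,s)$-flat at $a_i$ and $a_j$. Where requirement 1 holds, the density of each $a_i$ is at most $CM_0/n$, so (6) applies.
5. $|X_j\cap B(a_j,r')|\le M/2$, where $M\ge2s'$. Use (8).

With probability at least $1/2$ all five hold, and the tuple is then admissible by Lemma 2. Where requirement 1 holds, at most $M_0$ choices of $x$ can produce a given tuple. The joint density of the tuple is therefore at most $M_0/(n\omega^m)$ there, where $\omega$ is the volume of the unit ball. Hence $\operatorname{vol}W\ge n\omega^m/(2M_0)$. ■

### 3.3 Shielding a pattern

Fix a realizable pattern and let $\theta=1/(4\sqrt d)$. Realize it inside $B(0,\theta/2)$, with the first point of each $P_i$ at the origin. A *core of type $i$* is obtained by moving the other points of $P_i$ by less than $\delta$. Choose $\delta>0$ and $\kappa\in(0,\frac18]$ so that all cores lie in $B(0,\theta)$, and every bijection other than $\pi_{ji}$ between cores of types $i$ and $j$ costs at least $2\kappa$ more than $\pi_{ji}$.

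Fix an $\ell$-Lipschitz path $\gamma\colon[0,1]\to S^{d-1}$ passing through all the points $\pm e_l$. A *shell* consists of $J$ points, the $q$th within $1/J$ of $\gamma(q/J)$. A *cluster of type $i$* is an ordered tuple of $K=k+J$ points: a core of type $i$ followed by a shell. It lies in $B(0,2)$.

**Lemma 4.** *Given $M$, the following holds for all large $J$. Let $A,A'$ be clusters of types $i\neq j$, and let $X,Y$ lie outside $B(0,R)$. Suppose an optimal matching $X\cup A\to Y\cup A'$, with slack $D$, sends at most $M$ points of $A$ into $Y$. Then any bijection $\tau'\colon X\cup A\to Y\cup A'$ that does not map the core of $A$ to the core of $A'$ by $\pi_{ji}$ has total slack at least $\kappa$ on its edges touching these cores.*

**Proof.** Call the shell-to-shell edges of the optimal matching *tight*. They have zero slack, and they cover all but at most $M'=M+k$ points of each shell. There are three cases.

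*Case 1: $\tau'$ maps core onto core.* The claim follows from the choice of $\kappa$, because $\pi_{ji}$ has nonnegative slack.

*Case 2: $\tau'$ joins a core point to a point outside the clusters.* By symmetry, let the edge be $(x,y)$ with $x$ in the core of $A$ and $y\in Y$. Choose $e=\pm e_l$ with $e\cdot y\ge|y|/\sqrt d$. For large $J$, more than $M'$ shell points of $A$ lie within $\theta$ of $e$. One of them has a tight edge $(x_0,y_0)$. Then
$$\begin{aligned}D(x,y)&\ge D(x,y)+D(x_0,y_0)-D(x,y_0)-D(x_0,y)=(x_0-x)\cdot(y-y_0)\\&\ge R(d^{-1/2}-2\theta)-2(1+2\theta)\ge\tfrac12 .\end{aligned}$$

*Case 3: neither of the above.* Then $\tau'$ has a core-to-shell edge $(x,y)$ and a shell-to-core edge $(x',y')$. Consider the list formed by these two edges and all the tight edges. Its cost is at least $2(1-\theta-1/J)^2\ge\frac12$.

Rematch its endpoints, with multiplicity, as follows. Join $x$ to $y'$, at cost at most $4\theta^2\le\frac18$. Join the shell points in increasing order of index. On either side the $q$th smallest index lies between $q-1$ and $q+M'$, so the shell edges cost at most
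$$(J+1)\Big(\frac{\ell(M'+1)+2}{J}\Big)^2\le\frac18$$
for large $J$. The cost has dropped by at least $\frac14$, and the new slack is nonnegative. Hence $D(x,y)+D(x',y')\ge\frac18$. ■

The lemma is unaffected by translating the two sides separately. Scaling both by $\epsilon$ replaces $\kappa$ by $\kappa\epsilon^2$.

### 3.4 Counting occurrences

**Proof of Theorem 1.** Take $\epsilon,r,M,c_1$ from Lemma 3. Then take $J$ as in Lemma 4, with $K>\max(2M,mk)$. We keep $\Lambda$ fixed and allow the sets to have slightly more than $n$ points.

*A stable count.* For an arbitrary array of bijections $\tau'=(\tau'_{ji})_{i<j}$, let $N(\tau')$ be its largest number of disjoint false occurrences. Put
$$\Xi=\min_{\tau'}\Big[N(\tau')+\frac1{\kappa\epsilon^2}\sum_{i<j}\big(\operatorname{cost}(\tau'_{ji})-\operatorname{cost}(\tau_{ji})\big)\Big]. \tag{9}$$
Since $\Xi\le N(\tau)$, it suffices to bound $\Xi$ from below.

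Suppose we add to each $X_i$ a set $A_i=a_i+\epsilon\cdot(\text{a cluster of type }i)$, where $(a_1,\dots,a_m)\in W$. Extend a minimizer in (9) by arbitrary bijections between the $A_i$. This raises $N$ by at most $mK$. By (b), it raises each cost difference by at most $MK$. So
$$\Xi\text{ increases by at most }C_1:=mK+\tbinom m2MK/(\kappa\epsilon^2). \tag{10}$$

*Selections.* Now let the sets have $n'+K$ points each, with $n'\ge n$. For pure noise, a *selection* is an ordered $K$-tuple $A_i$ of distinct points from each $X_i$. For noisy views, it is an ordered $K$-tuple of distinct objects, and $A_i$ is the tuple of their $i$th views, shifted cyclically by $(i-1)k$ places. The first $k$ entries of $A_1,\dots,A_m$ then come from $mk$ different objects.

A selection is *successful* if each $A_i$ has the form $a_i+\epsilon\cdot(\text{a cluster of type }i)$, with sites that are admissible for the remaining sets $X_i\setminus A_i$. Let $Z$ be the number of successful selections. We claim that
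$$Z\le(K!)^m\,\Xi. \tag{11}$$

In a successful selection, $A_i$ has diameter at most $4\epsilon$. Its distance from the rest of $X_i$ exceeds $(R-2)\epsilon>4\epsilon$. So two such subsets of $X_i$ are equal or disjoint. By (b), $\tau_{ji}$ sends more than half of $A_i$ into $A_j$, so any one of the $m$ subsets determines the others. The successful selections therefore form disjoint *families* of $m$ subsets, with at most $(K!)^m$ selections per family.

Fix any array $\tau'$. The cores of a family either form a false occurrence in $\tau'$, or, by Lemma 4, touch edges of some $\tau'_{ji}$ with total slack at least $\kappa\epsilon^2$. Here slack refers to the optimal matching of the full sets, so it is the same function for all families. Each edge touches at most two cores, and the total slack of $\tau'_{ji}$ is half its excess cost. So the number of families of the second kind is at most the second term in (9). This proves (11).

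*Iteration.* Let $q_l$ be the probability that $\Xi\le cn+lC_1$ when each set has $n+lK$ points, with $c$ to be chosen. Take $n'=n+lK$ above.

The points of a given selection are independent of the remaining sets. For pure noise, there are at least $n^{mK}$ selections, and the points of each have joint density $n^{-mK}$. For noisy views, there are at least $n^K$ selections. In a successful one, all views lie within $r+1$ of $a_1$, and $B(a_1,1)\subset\Lambda$. Integrating each object over this ball shows that the joint density is at least $c_0n^{-K}$, for a constant $c_0>0$.

The first point of $A_i$ is $a_i$, and its other points, relative to $a_i$, range over a set of fixed positive volume. So the successful positions have volume a constant times $\operatorname{vol}W$. By Lemma 3 and (10), there is a constant $c_2>0$, independent of $l$ and $c$, such that for each fixed $l$,
$$\mathbb E\big[Z\,\mathbf 1\{\Xi\le cn+(l+1)C_1\}\big]\ge c_2n\,(q_l-o(1)).$$
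By (11), the left side is at most $(K!)^m(cn+(l+1)C_1)\,q_{l+1}$.

Choosing $c=c_2/(3(K!)^m)$ gives $q_l\le\frac12q_{l+1}+o(1)$. Thus $\limsup_n q_0\le2^{-l}$ for every $l$, and $q_0\to0$. ■

## 4 Consequences

The statements in this section hold in both models and in every dimension $d\ge2$.

**False tracks.** Theorem 1 with $k=1$, combined with Proposition 1, gives the following.

**Corollary 1.** *For fixed $m$, w.h.p. there are $\Omega(n)$ false perfect tracks. Every optimal labeling, and the relaxed solution $\mathcal P$, retains all of them.*

For noisy views, all $\binom m2$ matches on such a track are wrong, although every cycle through it closes.

**Cycles.** For a pair $i<j$, the *shift pattern* has all sets equal to $\mathbb Z_k$, with $\pi_{ji}(q)=q+1$ and all other pairs matched identically. To realize it, take $m$ copies of a regular $k$-gon. Rotate the $i$th forwards, and the $j$th backwards, by one third of the angle between adjacent vertices. Each prescribed bijection then sends every point to its unique nearest neighbor, so it is uniquely optimal. The case $m=3$ gives:

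**Corollary 2.** *For every fixed $k\ge1$, w.h.p. the permutation $\tau_{13}\tau_{32}\tau_{21}$ has $\Omega(n)$ cycles of length $k$.*

If the three matchings were independent and uniformly random, the expected number would be $1/k$.

**The optimal agreement.** The constant in Theorem 1 depends on $m$, but the next one does not.

**Corollary 3.** *There is $c>0$, depending only on $d$ and the model, such that for any sequence $m=m(n)\ge3$, w.h.p. $c\le\alpha\le1-c$.*

**Proof.** By Corollary 2 with $k=1,2$, there is $c'>0$ such that, for each triple of sets, w.h.p. the fraction of points fixed around the triangle lies in $[c',1-c']$. By Markov's inequality, w.h.p. this holds for at least half of all triples, and for at least half of those containing $X_1$.

Labeling each $X_i$ through $\tau_{i1}$ then gives $\alpha\ge c'/2$. Conversely, under any labeling, a point that is not fixed meets a disagreeing edge on its way around the triangle. Averaging over triples gives $3(1-\alpha)\ge c'/2$. ■

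**The spectrum.** The analysis in [1] relies on a gap between the $n$ leading eigenvalues and the rest. For independent uniformly random matchings and fixed $m\ge3$, all eigenvalues but the largest lie within $2\sqrt{m-2}+o(1)$ of $1$ w.h.p. [19]. Optimal matchings behave differently from both pictures.

**Corollary 4.** *Fix $m\ge3$. Every nonempty open subinterval of $[2-m,m]$ contains $\Omega(n)$ eigenvalues of $\mathcal T$ w.h.p. In particular, $\lambda_n-\lambda_{n+1}\to0$ in probability.*

**Proof.** The product of two realizable patterns is realized by the sets $P_i+\delta P'_i$ for small $\delta$. Indeed, $\pi_{ji}$ is the unique optimal coupling of $P_i$ and $P_j$. So for small $\delta$ the optimal matching sends $x+\delta P'_i$ onto $\pi_{ji}x+\delta P'_j$, and it must do so by $\pi'_{ji}$.

Take the product of the shift patterns over all pairs $i<j$. Its sets are copies of $\mathbb Z_k^{\binom m2}$, and $\pi_{ji}$ adds one to coordinate $(i,j)$. For $\vartheta\in2\pi\mathbb Z/k$, consider vectors whose value at the point $q$ of the $i$th set is $v_i\,e^{\mathrm i\vartheta\Sigma(q)}$, where $\Sigma(q)$ is the sum of the coordinates of $q$. On these vectors, the matrix of the pattern acts as the Hermitian $m\times m$ matrix $H(\vartheta)$ with $1$ on the diagonal and $e^{\mathrm i\vartheta}$ above it.

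The eigenvalues of $H(0)$ are $m,0,\dots,0$. Those of $H(\pi)$ are $2,\dots,2,2-m$. As $\vartheta$ goes from $0$ to $\pi$, the largest eigenvalue covers $[2,m]$, the second covers $[0,2]$, and the smallest covers $[2-m,0]$. So for large $k$ the pattern has an eigenvalue in the given interval. Each of its $\Omega(n)$ disjoint occurrences is a diagonal block of $\mathcal T$ and contributes that eigenvalue. The last claim follows by applying this to a fine finite partition of $[2-m,m]$. ■

## 5 Conclusions

When pairwise matchings are computed from points by least squares, every finite pattern that can occur does so with positive density, whether or not the sets are related. Perfect consistency of a track therefore does not certify any of its matches. For a fixed number $m\ge3$ of views, the spectral gap also closes as $n$ grows, at any fixed positive noise level measured in spacings.

The densities produced by the proof are very small, and we have not tried to estimate their true values or their decay in $m$ and $d$. We have not analyzed the final rounding step of the algorithm in [1]. We also leave open whether the planar result survives for other powers of the distance, since the proof of Proposition 2 uses the quadratic cost in an essential way.
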